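# Approximate KKT Covers in Multiobjective Optimization: Sharp Multiplier Bounds and Evaluation Complexity without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite sets of approximate Karush–Kuhn–Tucker points that dominate, up to a tolerance, a given set of feasible points of a nonconvex problem with $p$ objectives. No constraint qualification is assumed. Let the tolerances for stationarity, feasibility and dominance all equal $\varepsilon$. For continuously differentiable data with bounded objectives, we prove that the whole Pareto front has such a cover in which the $a$-th powers of the multiplier norms add up to $O(\varepsilon^{1-p})$, for any given $0<a<p-1$. This is the order that bounded multipliers would give, and the range of $a$ is sharp. For data with bounded Lipschitz derivatives, we determine the worst-case, dimension-free number of evaluations needed to cover a given finite set of feasible points. Its order is $\varepsilon^{-3}$ for $p\le2$, $\varepsilon^{-3}\log(1/\varepsilon)$ for $p=3$, and $\varepsilon^{-p}$ for $p\ge4$. The last order is also that of unconstrained problems, so from four objectives on no constraint qualification can lower it. If the points arrive one at a time, the same holds from three objectives on.

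**Keywords** Approximate optimality conditions · Constraint qualifications · Pareto front · Evaluation complexity · Vector optimization problems

**Mathematics Subject Classification** 90C29 · 90C46 · 90C60

## 1 Introduction

Approximate Karush–Kuhn–Tucker (AKKT) conditions hold at local solutions without any constraint qualification, and for this reason they can serve as stopping tests. For scalar problems we refer to Andreani, Haeser and Martínez [1] and Haeser and Schuverdt [2]. Giorgi, Jiménez and Novo [3] extended them to multiobjective problems. They proved that the multipliers remain bounded under the Mangasarian–Fromovitz constraint qualification, and they asked how such conditions could be used in numerical methods. Related tests have been studied by Deb and Abouhawwash [4] and Eichfelder and Warnow [5].

Without a constraint qualification the multipliers may diverge, and the known complexity bounds deteriorate. For one objective, Cartis, Gould and Toint [6] obtain an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ evaluations if the penalty parameter stays bounded. The first-order bound of Birgin et al. [7] for unscaled KKT conditions is $O(\varepsilon^{-3})$.

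For several objectives and no constraints, one stationary point costs $O(\varepsilon^{-2})$ evaluations [8]. Bounds for sets of points were given by Custódio et al. [9], Lapucci, Mansueto and Pucci [10] and Cristofari et al. [11]. For instance, the first-order method of [11] makes its list stationary in $O(\varepsilon^{-2p})$ iterations. For constrained problems, Cocchi, Lapucci and Mansueto [12] prove asymptotic results for lists of points.

The solution of a multiobjective problem is a set. We therefore ask how large the multipliers must be, and how much work is needed, if *every* point of a given set is to be dominated by a point that passes the AKKT test. To our knowledge, this question has not been studied for degenerate constraints.

Our starting point is condition (E2) of [3], which is related to the informative multipliers of Bertsekas and Ozdaglar [13]. It suggests that a large multiplier comes with a large improvement of all the objectives. A point that improves all the objectives dominates a large piece of the front, so few such points should be needed. We show that this compensation takes place and we measure it exactly.

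In Sect. 3 we prove sharp bounds for the sums of powers of the multipliers. We also show that, in the compact case and for exponents below $p-1$, the leading term comes only from the part of the front where exact KKT multipliers exist.

In Sect. 4 we determine the evaluation complexity for data with bounded Lipschitz derivatives. If a finite set of feasible points is given and all tolerances equal $\varepsilon$, the optimal worst-case orders are as follows.

| Objectives | No constraints, or uniformly regular ones | Arbitrary constraints |
|---|---|---|
| $p=1,2$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| $p=3$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}\log(1/\varepsilon)$ |
| $p\ge4$ | $\varepsilon^{-p}$ | $\varepsilon^{-p}$ |

For comparison, one run of cost $\varepsilon^{-3}$ for each of the $\varepsilon^{1-p}$ cells of a front would give $\varepsilon^{-p-2}$. Our constants do not depend on the number of variables, of constraints or of given points. The lower bounds hold for randomized algorithms and use problems of large dimension. As usual for the AKKT test, the computed points may be slightly infeasible and need not be efficient.

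## 2 Preliminaries

We deal with the problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{subject to}\quad x\in S:=\{x\in\mathbb R^n: g(x)\le0,\ h(x)=0\},$$

where $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^r$ are continuously differentiable. Vector inequalities are componentwise, $e=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. We put

$$c:=(g,h),\qquad c(x)_+:=(g(x)_+,h(x)),\qquad v(x):=\|c(x)_+\|,\qquad S_\eta:=\{x:v(x)\le\eta\}.$$

A point $x\in S$ is efficient if no $x'\in S$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. The residual is

$$\mathcal R(x,\lambda,\mu,\tau):=\|f'(x)^T\lambda+g'(x)^T\mu+h'(x)^T\tau\|.$$

A point $x\in S$ is a KKT point if the residual vanishes for some $\lambda\ge0$, $\mu\ge0$ and $\tau$ with $\sum_l\lambda_l=1$ and $\langle\mu,g(x)\rangle=0$.

The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p$ and, where it occurs, on the exponent $a$. For $0<\delta\le1/2$ we set $D_j:=2^j\delta$ and let $J$ be the largest integer with $D_J\le1+\delta$. For each fixed $\theta\in\mathbb R$,

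$$\sum_{j=0}^J D_j^{\theta}\asymp L_\theta(\delta):=\begin{cases}1,&\theta>0,\\ \log(1/\delta),&\theta=0,\\ \delta^{\theta},&\theta<0.\end{cases}\tag{1}$$

We need three known results. The first combines Ekeland's principle [14] with the calculus of the Clarke subdifferential $\partial_C$ [15].

**Proposition 2.1** *Let $\psi:\mathbb R^n\to\mathbb R$ be locally Lipschitz and bounded below. For every $\hat x$ and $\varepsilon>0$ there is $x$ with $\psi(x)\le\psi(\hat x)$ and $\operatorname{dist}(0,\partial_C\psi(x))\le\varepsilon$. If $\psi=\psi_0+\max_{1\le l\le p}\psi_l$ near $x$, with all $\psi_l$ continuously differentiable, then $\partial_C\psi(x)\subset\nabla\psi_0(x)+\operatorname{conv}\{\nabla\psi_l(x):1\le l\le p\}$.*

**Proposition 2.2** (Milne [16]) *For each $d\ge1$ there are a constant $C_d$ and a surjection $\gamma:[0,1]\to[-1,1]^d$ such that $\|\gamma(t)-\gamma(t')\|_\infty\le C_d|t-t'|^{1/d}$, and $\gamma^{-1}(U)$ has measure $2^{-d}\operatorname{vol}(U)$ for every Borel set $U\subset[-1,1]^d$.*

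**Proposition 2.3** (Carmon et al. [17, Sects. 4 and 5]) *There is an absolute constant $\ell\ge1$ with the following property. For every integer $T\ge1$ and every $\kappa>0$ there is a random smooth function $F$ on some Euclidean space such that:*

(i) *$F(0)$ is not random, $|F|\le\ell T$, $\|\nabla F\|\le\ell\sqrt T$, and $\nabla F$ is $\ell$-Lipschitz;*

(ii) *for any randomized algorithm that evaluates $F$ and its derivatives, with probability at least $1-\kappa$ its first $T$ evaluation points all satisfy $\|\nabla F(\xi)+\xi/5\|>1/2$.*

Here $F$ is the randomly rotated function of [17] without its quadratic term. We use it in a rescaled form.

**Lemma 2.1** *Let $R,\omega,\kappa>0$ and $T:=\lfloor R/(8\ell^2\omega^2)\rfloor$. There are a fixed function $Q\ge0$ with $Q(0)=0$ and a random function $B$ with $-R\le B\le0$ and $B(0)$ not random, such that:*

(i) *$\nabla B$ and $\nabla Q$ are $1$-Lipschitz and have norm at most $\sqrt{2R}$;*

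(ii) *for any randomized algorithm that evaluates $B$ and $\nabla B$, with probability at least $1-\kappa$ its first $T$ evaluation points all satisfy $\|\nabla(B+Q)(\xi)\|>\omega$.*

*Proof* If $T=0$, take $B=Q=0$. Otherwise, let $Q_0$ be the radial function with $Q_0(0)=0$ whose gradient at $\xi$ is the projection of $\xi/5$ onto the ball of radius $2\ell\sqrt T$. Wherever $\nabla Q_0(\xi)\ne\xi/5$ we have $\|\nabla(F+Q_0)(\xi)\|\ge\ell\sqrt T>1/2$. With $s:=2\ell\omega$, the functions $B(\xi):=s^2\ell^{-1}(F(\xi/s)-\ell T)$ and $Q(\xi):=s^2\ell^{-1}Q_0(\xi/s)$ have the stated properties. □

## 3 Approximate KKT Covers and the Size of Their Multipliers

The following notion joins the AKKT test of [3] to the approximate dominance used in [18, 19].

**Definition 3.1** A point $x$ is an *$(\varepsilon,\eta)$-KKT point*, with multipliers $(\lambda,\mu,\tau)$, if

(C1) $v(x)\le\eta$;

(C2) $\lambda\ge0$, $\sum_l\lambda_l=1$ and $\mathcal R(x,\lambda,\mu,\tau)\le\varepsilon$;

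(C3) $(\mu,\tau)=b\,c(x)_+$ for some $b\ge0$.

We write $\nu(x):=\|(\mu,\tau)\|$. We say that $x$ *$\delta$-dominates* $z$ if $f(x)\le f(z)+\delta e$. An *$(\varepsilon,\eta,\delta)$-cover* of $Z\subset S$ is a finite set $X$ of $(\varepsilon,\eta)$-KKT points such that each $z\in Z$ is $\delta$-dominated by a point of $X$.

**Remark 3.1** Condition (C3) is condition (E1) of [3] with a common factor, except that $b=0$ is allowed. It gives zero multipliers to the strictly satisfied inequalities. Hence any limit of $(\varepsilon,\eta)$-KKT points as $\varepsilon,\eta\to0$ is an AKKT point in the sense of [3]. If $\nu$ stays bounded, the limit is a KKT point.

We use the normalization

$$\text{(N)}\qquad f\ge0\ \text{ on }S_\eta,\qquad f\le e\ \text{ on }Z.$$

If $f$ is bounded on $S_\eta$, it holds with $Z=S$ after a shift and a scaling of the objectives.

To construct covers we use a penalty that ignores small violations. Given $u\ge0$ and $\beta,M>0$, let

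$$\pi(s):=M\int_0^s\min\{1,(t-u)_+/\beta\}\,dt.$$

Then $\pi=0$ on $[0,u]$, $\pi$ is strictly increasing after $u$, and $\pi(u+\beta)=M\beta/2$.

Let $\mathcal K:=-\mathbb R^m_+\times\{0\}$ and $P:=\pi(\operatorname{dist}(\cdot,\mathcal K))$. The function $P$ is the Moreau envelope, with parameter $\beta/M$, of $M$ times the distance to the closed $u$-neighborhood of $\mathcal K$. Thus $P$ is convex, $\|\nabla P\|\le M$, and $\nabla P$ is $(M/\beta)$-Lipschitz. Moreover, $\nabla P(c(x))$ is a nonnegative multiple of $c(x)_+$, of norm $\pi'(v(x))$.

For $z\in Z$ and $\Gamma\in\mathbb R$ we define the *gain* $G$ and the merit function $\psi$ by

$$G(x):=\min_{l}\{f_l(z)-f_l(x)\},\qquad \psi(x):=-\min\{G(x),\Gamma\}+\pi(v(x)).\tag{2}$$

The function $-G$ is the scalarization used in [3]. Under (N) we have $G\le1$ on $S_\eta$.

The first lemma releases the feasibility tolerance in portions, one each time that $\delta+G$ doubles.

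**Lemma 3.1** *Assume (N). Let $\varepsilon>0$ and let $\eta_0,\dots,\eta_J>0$ have sum $\eta$. For each $z\in Z$ there are $j\le J$ and an $(\varepsilon,\eta)$-KKT point $x$ such that*

$$f(x)\le f(z)-(D_j-\delta)e,\qquad \nu(x)\le4D_j/\eta_j.\tag{3}$$

*Proof* Put $u_j:=\sum_{i<j}\eta_i$. Let $\psi_j$ be the function (2) with

$$u=u_j,\qquad\beta=\eta_j,\qquad M=M_j:=4D_j/\eta_j,\qquad\Gamma=\Gamma_j:=3D_j-\delta.$$

Stage $j$ starts from a point $\hat x$ with $G(\hat x)\ge D_j-\delta$ and $v(\hat x)\le u_j$, so that $\psi_j(\hat x)\le\delta-D_j$. Stage $0$ starts from $z$.

If $\psi_j(x)\le\delta-D_j$, then $\pi(v(x))\le\Gamma_j+\delta-D_j=2D_j=\pi(u_{j+1})$. Therefore

$$\psi_j(x)\le\delta-D_j\quad\Longrightarrow\quad G(x)\ge D_j-\delta\ \text{ and }\ v(x)\le u_{j+1}\le\eta.\tag{4}$$

Since $\psi_j\ge-\Gamma_j$, Proposition 2.1 gives a point $x$ to which (4) applies and which satisfies $\operatorname{dist}(0,\partial_C\psi_j(x))\le\varepsilon$.

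If $G(x)\ge2D_j-\delta$, we start stage $j+1$ from $x$. This cannot happen for $j=J$, because $G(x)\le1<D_{J+1}-\delta$.

Otherwise $G<\Gamma_j$ near $x$. By Proposition 2.1, $x$ is then an $(\varepsilon,\eta)$-KKT point with $(\mu,\tau)=\nabla P(c(x))$, and (3) follows from (4) and $\|\nabla P\|\le M_j$. □

Next we show that large gains are rare. Consider the following *covering scheme* for a finite set $Z$ with $f(Z)\subset[0,1]^p$. Its points are examined in some order. A point $z$ that is not $\delta$-dominated by an earlier output is called a *seed*. For each seed we output a point $x$ with

$$f(x)\le f(z)-(\rho-\delta)e\quad\text{for some }\rho\in[\delta,1+\delta].$$

Let $z^i,x^i,\rho_i$ $(i=1,\dots,N)$ be the successive seeds, outputs and radii. We write $\Pi y:=(y_l-y_p)_{l<p}$.

**Lemma 3.2** (i) *For every order, $\sum_i\rho_i^p\lesssim1$.*

(ii) *Discard each $z\in Z$ for which some $z'\in Z$ satisfies $f(z')\le f(z)$ and $f(z')\ne f(z)$. The remaining points can be ordered, using only their values, so that $\sum_i\rho_i^{p-1}\lesssim1$. If $p\ge2$ and $U_i\subset\mathbb R^{p-1}$ is the closed cube with center $\Pi f(z^i)$ and side $\rho_i$, then for every set $I$ of indices*

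$$\sum_{i\in I}\rho_i^{p-1}\lesssim\operatorname{vol}\Big(\bigcup_{i\in I}U_i\Big).\tag{5}$$

*Proof* (i) The cubes $\{y:f(z^i)-(\rho_i-\delta)e\le y\le f(z^i)+\delta e\}$ lie in $[-1,2]^p$. A point $y$ common to the cubes of indices $i<k$ would give $f(x^i)\le y\le f(z^k)+\delta e$, and $z^k$ would not be a seed. So the cubes are disjoint, and the sum of their volumes is at most $3^p$.

(ii) If $p=1$, there is only one seed. Let $d:=p-1\ge1$. For each remaining point choose $t(z)$ with $\gamma(t(z))=\Pi f(z)$, and order the points by increasing $t(z)$. Put $t_i:=t(z^i)$.

Let $i<k$ and $y:=f(z^i)-f(z^k)$. Since $z^k$ is a seed, $\max_ly_l>\rho_i$. Since $z^i$ was not discarded, $\min_ly_l\le0$. Hence

$$\rho_i<\max_ly_l-\min_ly_l\le2\|\Pi y\|_\infty\le2C_d(t_k-t_i)^{1/d}.$$

It follows that the intervals $[t_i,\,t_i+(\rho_i/(2C_d))^d]$, $i<N$, are disjoint subsets of $[0,1]$. The map $\gamma$ sends the $i$-th interval into $U_i$. Proposition 2.2, together with $\rho_N^d=\operatorname{vol}(U_N)$, gives (5). Finally, all the $U_i$ lie in $[-2,2]^d$. □

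Part (i) is a version of the hypervolume argument of [9]. The order in part (ii) comes from the space-filling curve heuristic of Platzman and Bartholdi [20]. By transitivity, the outputs also $\delta$-dominate the discarded points.

**Theorem 3.1** *Let $0<\delta\le1/2$, $\varepsilon>0$ and $a>0$. Let $Z\subset S$ be any set such that (N) holds with $\eta=\delta$. Then $Z$ has an $(\varepsilon,\delta,\delta)$-cover $X$ with*

$$\sum_{x\in X}(1+\nu(x))^a\lesssim\begin{cases}\delta^{1-p},&a<p-1,\\ \delta^{1-p}\log^{p-1}(1/\delta),&a=p-1,\\ \delta^{-a},&a>p-1.\end{cases}\tag{6}$$

*For $\varepsilon\le\delta\le1/32$, each of these bounds is sharp up to a constant factor.*

*Proof* As $f(Z)$ is bounded, some finite subset of $Z$ contains a $(\delta/2)$-dominating point for each point of $Z$. Replacing $\delta$ by $\delta/2$, we may suppose that $Z$ is finite.

Put $d:=p-1$ and $\theta:=1-d/a$, and choose $\eta_j$ proportional to $D_j^\theta$, with sum $\delta$. We run the covering scheme in the order of Lemma 3.2(ii), applying Lemma 3.1 to each seed and taking $\rho=D_j$. By (1) and (3),

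$$1+\nu(x^i)\lesssim\delta^{-1}L_\theta(\delta)\,\rho_i^{d/a}.\tag{7}$$

Hence the sum in (6) is $\lesssim\delta^{-a}L_\theta(\delta)^a\sum_i\rho_i^d\lesssim\delta^{-a}L_\theta(\delta)^a$, which is the right-hand side of (6). Sharpness is proved in Example 3.2. □

A cover may need of the order of $\delta^{1-p}$ points even without constraints. Thus, for $a<p-1$, the bound (6) is the one that uniformly bounded multipliers would give. In this summed sense the boundedness in [3, Theorem 4.3] survives with no constraint qualification. The next example shows the mechanism.

**Example 3.1** Let $x=(y,t)\in\mathbb R^{p-1}\times\mathbb R$, $f(x)=(y,-\sum_ly_l)-te$ and $g(x)=t^2$. All the points of $Z=[0,1]^{p-1}\times\{0\}$ are efficient, and none is a KKT point. The point $(y,\sqrt\delta)$ is a $(0,\delta)$-KKT point with $\lambda=e/p$ and the large multiplier $\mu=1/(2\sqrt\delta)$. It dominates $(y',0)$ whenever $\|y-y'\|_1\le\sqrt\delta$. So $O(\delta^{(1-p)/2})$ such points cover $Z$, and $\sum\mu^{p-1}=O(\delta^{1-p})$.

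The logarithm in (6) requires a constraint that degenerates at all scales. We give the construction in the generality needed in Sect. 4.

**Example 3.2** Let $\varepsilon,\eta\le\delta\le1/32$, $d\in\{p-1,p\}$, $\theta\in\mathbb R$ and $A\ge1$.

*The objectives.* If $d=p$, let $w^1,\dots,w^N$ be the points of $\delta\mathbb Z^p\cap[1/4,1/2]^p$, ordered by nonincreasing coordinate sum. If $d=p-1$, keep only a largest subset on which that sum is constant. In both cases $N\gtrsim\delta^{-d}$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Choose distinct integer multiples $y_1,\dots,y_N$ of $4A$ and define

$$q(y):=e-\sum_{i=1}^N\chi\big(2(y-y_i)/A\big)(e-w^i),\qquad y\in\mathbb R.$$

Then $q(y_i)=w^i$, $q(y)\ge w^i$ if $|y-y_i|<A$, and $q=e$ outside these intervals.

*The constraint.* Let $J_0$ be the largest index with $D_{J_0}\le1/8$. Let $\mathcal J$ be $\{0\}$, $\{0,\dots,J_0\}$ or $\{J_0\}$ according as $\theta<0$, $\theta=0$ or $\theta>0$. With $K:=|\mathcal J|$ we have

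$$KD_j^\theta\gtrsim L_\theta(\delta)\qquad(j\in\mathcal J).\tag{8}$$

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$\alpha(s):=\frac{3\eta}K\sum_{j\in\mathcal J}\zeta(s/D_j),\qquad f(y,t):=q(y)-2\delta te,\qquad g(y,t):=\alpha(2\delta t).$$

The set $Z$ consists of the feasible points $z^i=(y_i,0)$.

*The multipliers.* Consider a point $x$ with $\alpha(s)<3\eta$, where $s:=2\delta t$. Every point of $S_\eta$ has this property. There is a least $j\in\mathcal J$ with $s<D_j$, which we call the *scale* of $x$. In particular $s<1/8$, so (N) holds.

The terms of $\alpha$ of index below $j$ have zero derivative at $s$. Hence $\alpha'(s)\lesssim\eta/(KD_j)$. If $x$ satisfies (C2), the $t$-component of the residual gives $2\delta|\mu\alpha'(s)-1|\le\varepsilon\le\delta$. Therefore, for an absolute constant $C_0$,

$$\mu\ge\frac{KD_j}{C_0\eta}.\tag{9}$$

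*The dominated points.* Suppose that $x$ has scale $j$ and $\delta$-dominates $z^k$. Then $q(y)\le w^k+2D_je<e$. So $|y-y_i|<A$ for some $i$, and $w^k\ge w^i-2D_je$. If the coordinate sum of $w^k$ does not exceed that of $w^i$, then $\|w^k-w^i\|_\infty\le2pD_j$. For given $i$ and $j$, the number of indices $k$ that satisfy this last inequality is

$$\lesssim(D_j/\delta)^d.\tag{10}$$

*Sharpness of (6).* Take $d=p-1$, $\eta=\delta$ and $\theta=1-d/a$. All the $w^i$ have the same coordinate sum. By (10), the scales $j(x)$ in any cover satisfy $\sum_{x\in X}D_{j(x)}^d\gtrsim\delta^dN\gtrsim1$. By (8) and (9), $\nu(x)^a\gtrsim\delta^{-a}L_\theta(\delta)^aD_{j(x)}^d$. Summing over $X$ gives the reverse of (6).

For a fixed problem, the first bound in (6) can be localized. Let $E$ be the closure of the set of values of the efficient points, and let

$$E_{\rm KKT}:=\{y\in E: f(x)\le y\ \text{for some KKT point }x\}.$$

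An efficient value belongs to $E_{\rm KKT}$ exactly when it is attained at a KKT point.

**Theorem 3.2** *Let $0<a<p-1$ and $S\ne\emptyset$. Assume that, for some $\bar\eta>0$, the set $S_{\bar\eta}$ is compact and $0\le f\le e$ on it. Then, for small $\delta$, there are $(\delta,\delta,\delta)$-covers $X_\delta$ of $S$ such that*

$$\limsup_{\delta\downarrow0}\ \delta^{p-1}\sum_{x\in X_\delta}(1+\nu(x))^a\lesssim\operatorname{vol}(\Pi E_{\rm KKT}).$$

*Proof* By compactness, each feasible point is dominated by an efficient one, so it suffices to cover the efficient set. Put $d:=p-1$ and $a':=(a+d)/2$, and use the construction of Theorem 3.1 with exponent $a'$. By (7), an output of stage $j$ satisfies

$$1+\nu(x^i)\lesssim2^{jd/a'},\qquad \delta^d(1+\nu(x^i))^a\lesssim2^{-jd(1-a/a')}\rho_i^d.\tag{11}$$

Fix $k$. By Lemma 3.2(ii), the outputs of the stages $j>k$ contribute $\lesssim2^{-kd(1-a/a')}$ to the normalized sum.

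Let $E_k\subset E$ be the compact set of all limits, along sequences $\delta\to0$, of values of seeds whose stage is at most $k$. The outputs of these seeds dominate them, and their multipliers are bounded by (11). By Remark 3.1 and compactness, $E_k\subset E_{\rm KKT}$.

If $V$ is an open set containing $\Pi E_k$, the cubes $U_i$ of these seeds lie in $V$ for small $\delta$. By (5) and (11), their contribution is $\lesssim\operatorname{vol}(V)$. We take the infimum over $V$ and let $k\to\infty$. □

**Remark 3.2** This theorem yields exact multipliers from a hypothesis that involves no derivatives. Let $N(\delta)$ be the least number of points of $S_\delta$ needed to $\delta$-dominate all of $S$. Under the assumptions of Theorem 3.2, if $\limsup_{\delta\downarrow0}\delta^{p-1}N(\delta)>0$, then $\Pi E_{\rm KKT}$ has positive volume.

## 4 Evaluation Complexity of Approximate KKT Covers

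In this section we assume (N), that $0<\varepsilon\le\delta$ and $0<\eta\le\delta$, and that

(L) the gradients $\nabla f_l$ and the Jacobian $c'$ are $1$-Lipschitz and have norm at most $1$ on $\mathbb R^n$.

An *evaluation* returns the values and first derivatives of $f$, $g$ and $h$ at one point. Every output point must have been evaluated. Other computations are not counted. The points of the finite set $Z\subset S$ are supplied with their objective values, in one of two ways.

**Definition 4.1** In the *batch task*, all of $Z$ is given at the start, and an $(\varepsilon,\eta,\delta)$-cover must be returned. In the *online task*, the points of $Z$ arrive one at a time, and each must be $\delta$-dominated by an output $(\varepsilon,\eta)$-KKT point before the next arrives. We set

$$d:=p-1\ \text{ for the batch task},\qquad d:=p\ \text{ for the online task}.$$

The *complexity* of a task on a class of problems is the least $T$ such that some algorithm, possibly randomized, completes it within $T$ evaluations with probability at least $1/2$ on every instance. The numbers $n$, $m$, $r$ and $|Z|$ are unrestricted.

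The online task describes an archive that is fed by a method generating feasible points. Our main result is the following.

**Theorem 4.1** *There is $\delta_0>0$ such that, for $0<\varepsilon,\eta\le\delta\le\delta_0$, the complexity of either task on the problems satisfying (N) and (L) is*

$$\asymp\ \frac{L_{2-d}(\delta)}{\eta\,\varepsilon^2}=\frac1{\eta\,\varepsilon^2}\cdot\begin{cases}1,&d\le1,\\ \log(1/\delta),&d=2,\\ \delta^{2-d},&d\ge3.\end{cases}$$

*The upper bound is attained by a deterministic algorithm. The lower bound holds for problems with a single inequality constraint, even if (C3) is replaced by $\mu\ge0$.*

For the upper bound we replace Ekeland's principle by prox-linear steps. The next lemma adapts their standard analysis [6, 21] so that (C3) holds exactly.

**Lemma 4.1** *Assume (L). Let $\psi$ be given by (2), with $M\ge1$ and $M\beta\ge\varepsilon$. From an evaluated point $x$ one can compute $x^+$ with $\psi(x^+)\le\psi(x)$ such that at least one of the following holds:*

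(a) *$\psi(x^+)\le\psi(x)-\varepsilon^2/(25M)$;*

(b) *$\mathcal R(x^+,\lambda,\mu,\tau)\le\varepsilon$ for $(\mu,\tau)=\nabla P(c(x^+))$ and some $\lambda\ge0$ with $\sum_l\lambda_l\le1$. Moreover, $\sum_l\lambda_l=1$ if $G(x^+)<\Gamma-\varepsilon$.*

*Proof* Let $x^+:=x+s$, where $s$ minimizes the strongly convex function

$$\Phi(s):=\max\Big\{\max_l\big[f_l(x)+\langle\nabla f_l(x),s\rangle-f_l(z)\big],\,-\Gamma\Big\}+P\big(c(x)+c'(x)s\big)+M\|s\|^2.$$

By (L), the linearizations cause an error of at most $(1+M)\|s\|^2/2\le M\|s\|^2$. Using also strong convexity,

$$\psi(x^+)\le\Phi(s)\le\Phi(0)-M\|s\|^2=\psi(x)-M\|s\|^2.$$

So (a) holds if $M\|s\|\ge\varepsilon/5$.

Suppose that $M\|s\|<\varepsilon/5$. By optimality of $s$, there is $\lambda\ge0$ with $\sum_l\lambda_l\le1$ and

$$f'(x)^T\lambda+c'(x)^T\nabla P\big(c(x)+c'(x)s\big)+2Ms=0.$$

From (L) and the bounds on $\nabla P$ we get

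$$\mathcal R(x^+,\lambda,\mu,\tau)\le(1+3M)\|s\|+\frac{M\|s\|^2}{2\beta}\le\frac{4\varepsilon}5+\frac{\varepsilon^2}{50M\beta}\le\varepsilon.$$

If $\sum_l\lambda_l<1$, the term $-\Gamma$ attains the maximum in $\Phi(s)$. Then $G(x^+)\ge\Gamma-\|s\|^2/2\ge\Gamma-\varepsilon$. □

*Proof of Theorem 4.1: upper bound* For each seed we follow the stages of Lemma 3.1. Lemma 4.1 applies to $\psi_j$, because $M_j\ge4$ and $M_j\eta_j=4D_j\ge\varepsilon$. All the iterates of stage $j$ satisfy (4). After each step we proceed as follows.

- If $G(x^+)\ge2D_j-\delta$, we pass to stage $j+1$.
- Otherwise, if (a) holds, we take another step.
- Otherwise we output $x^+$.

In the last case (b) holds and $G(x^+)<\Gamma_j-D_j\le\Gamma_j-\varepsilon$. So $x^+$ is an $(\varepsilon,\eta)$-KKT point satisfying (3).

During stage $j$ the values of $\psi_j$ lie in $[-\Gamma_j,\delta-D_j]$, an interval of length $2D_j$. Hence the stage takes at most

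$$1+\frac{50D_jM_j}{\varepsilon^2}\lesssim\frac{D_j^2}{\eta_j\varepsilon^2}$$

steps. The evaluation at the seed is absorbed in the bound for stage $0$.

Let $d\ge1$, and choose $\eta_j$ proportional to $D_j^{2-d}$. By (1), stage $j$ costs $\lesssim L_{2-d}(\delta)D_j^d/(\eta\varepsilon^2)$. These bounds grow geometrically, so a seed of radius $\rho=D_j$ costs $\lesssim L_{2-d}(\delta)\rho^d/(\eta\varepsilon^2)$ in all. We sum over the seeds, using Lemma 3.2(i) for the online task and Lemma 3.2(ii) for the batch task.

If $d=0$, there is one seed, and the choice of $\eta_j$ made for $d=1$ gives the bound. □

*Proof of Theorem 4.1: lower bound* We add hidden functions to Example 3.2, taken with $\theta=2-d$.

*The instance.* For $j\in\mathcal J$, apply Lemma 2.1 with

$$R=\frac\eta K,\qquad\omega=\omega_j:=\frac{8C_0\,\varepsilon\eta}{KD_j},\qquad\kappa=\frac1{10NK}.$$

Denote the resulting integer by $T_j$ and the fixed function by $Q_j$. Let $B_{1j},\dots,B_{Nj}$ be copies of the random function, with all the $B_{ij}$ independent. The variables are $x=(y,t,\xi)$, where $\xi=(\xi_j)_{j\in\mathcal J}$. We keep $f$ and define

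$$H(y,\xi):=\sum_{j\in\mathcal J}\Big[Q_j(\xi_j)+\sum_{i=1}^N\chi\Big(\frac{y-y_i}A\Big)B_{ij}(\xi_j)\Big],\qquad g(x):=\alpha(2\delta t)+\frac18H(y,\xi).$$

The set $\{x:|y-y_i|<2A\}$ is called *cell $i$*. The cells are disjoint, so $H\ge-\eta$. The points $z^i:=(y_i,0,0)$ are feasible and $f(z^i)=w^i$. On $S_\eta$ we have $\alpha(2\delta t)\le9\eta/8$. Therefore (N), (9) and (10) remain valid.

We check (L). Since the blocks $\xi_j$ are separate variables, $\nabla_\xi H$ has norm at most $2\sqrt{2\eta}\le 3$ and is $2$-Lipschitz in $\xi$. All first and second derivatives of $H$ and $q$ that involve $y$ are $O(1/A)$. The first two derivatives of $t\mapsto\alpha(2\delta t)$ are $O(\eta)$. So (L) holds if $A$ is a large constant and $\delta_0\le1/32$ is small.

Finally, we choose the $y_i$ independently and uniformly from $N$ disjoint sets, each consisting of $N'$ multiples of $4A$. In the online task the points arrive in the order $z^1,\dots,z^N$.

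*Two likely events.* Consider an algorithm that makes at most $T$ evaluations, and take $N'\ge10T$.

Only evaluations in cell $i$ depend on $B_{ij}$. If the other random data are regarded as internal randomness, the $\xi_j$-components of these evaluations form a run of an algorithm as in Lemma 2.1. By a union bound, the following holds with probability at least $9/10$:

(H1) For all $i$ and $j$, the first $T_j$ evaluations in cell $i$ satisfy $\|\nabla(B_{ij}+Q_j)(\xi_j)\|>\omega_j$.

For the online task, consider also the run in which each answer is computed with the terms of the cells not yet announced deleted from $q$ and $H$. Each evaluation point of that run is independent of the positions of those cells, so it falls in one of them with probability at most $1/N'$. The two runs agree until this happens. Thus the following also holds with probability at least $9/10$:

(H2) In the online task, no evaluation is made in cell $i$ before $z^i$ has arrived.

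*Counting.* Suppose that (H1) and (H2) hold and that the algorithm succeeds. Assign to each $z^k$ the first output that $\delta$-dominates it. By Example 3.2, this output satisfies $|y-y_i|<A$ for some $i$. The coordinate sum of $w^k$ is at most that of $w^i$: in the batch task the sums are equal, and in the online task $i\le k$ by (H2).

For each cell $i$ that contains an assigned output, let $j(i)$ be the largest scale of such an output. By (10),

$$\sum_iD_{j(i)}^d\gtrsim\delta^dN\gtrsim1.\tag{12}$$

Take an assigned output of scale $j=j(i)$ in cell $i$. There $\chi((y-y_i)/A)=1$, so the $\xi_j$-component of (C2), together with (9), gives

$$\|\nabla(B_{ij}+Q_j)(\xi_j)\|\le8\varepsilon/\mu\le\omega_j.$$

This point was evaluated. By (H1) and (8), the number of evaluations in cell $i$ is at least

$$T_j+1\ \ge\ \frac{\eta}{8\ell^2K\omega_j^2}\ \gtrsim\ \frac{KD_j^2}{\eta\varepsilon^2}\ \gtrsim\ \frac{L_{2-d}(\delta)}{\eta\varepsilon^2}\,D_j^d.$$

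Summing over the cells and using (12), we obtain $T\gtrsim L_{2-d}(\delta)/(\eta\varepsilon^2)$.

Consequently, if $T$ is below a suitable constant multiple of this quantity, the algorithm fails with probability at least $4/5$ on the random instance. It then does so on some fixed instance. □

To see what a constraint qualification is worth, we compare with the problems that satisfy, for a fixed $\sigma\in(0,1]$,

$$\|c'(x)^Tc(x)_+\|\ge\sigma v(x)\qquad\text{for all }x\in S_\eta.\tag{13}$$

If some $S_{\bar\eta}$ with $\bar\eta>0$ is compact and the Mangasarian–Fromovitz condition holds throughout $S$, a compactness argument gives (13) for some $\sigma$ and all small $\eta$.

**Theorem 4.2** *Let $0<\varepsilon\le\eta=\delta\le\delta_0$. The complexity $T_\sigma$ of either task on the problems satisfying (N), (L) and (13) obeys*

$$\delta^{-(d-1)_+}\varepsilon^{-2}\ \lesssim\ T_\sigma\ \lesssim\ \sigma^{-1}\delta^{-(d-1)_+}\varepsilon^{-2}.$$

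*The lower bound holds for unconstrained problems.*

*Proof* For the upper bound take $u=0$, $\beta=\delta$ and $M=4/\sigma$, so that $\pi(\delta)=M\delta/2\ge2\varepsilon$. Put $\Psi:=-G+\pi(v)$. Starting from a seed $z$, we apply Lemma 4.1 at each iterate $x\in S_\delta$ with $\Gamma:=\pi(\delta)-\Psi(x)$.

Since $\Gamma\ge G(x)$, we have $\psi(x)=\Psi(x)$. Hence

$$\Psi(x^+)\le\psi(x^+)\le\Psi(x),\qquad \pi(v(x^+))\le\Psi(x)+\Gamma=\pi(\delta),$$

and so $x^+\in S_\delta$. We stop when (a) fails, in which case (b) holds.

Suppose that $G(x^+)\ge\Gamma-\varepsilon$ at this last step. Then

$$\pi(v(x^+))\ge\psi(x^+)+\Gamma-\varepsilon>\pi(\delta)-\frac{\varepsilon^2}{25M}-\varepsilon\ge\frac{\pi(\delta)}4.$$

Thus $v(x^+)\ge\delta/2$ and $\|(\mu,\tau)\|\ge M/2$. By (13), the residual is at least $\sigma M/2-1=1$, which contradicts (b). Therefore $\sum_l\lambda_l=1$, and $x^+$ is an $(\varepsilon,\delta)$-KKT point.

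The total decrease of $\Psi$ is at most $G(x^+)$. With $\rho:=\delta+G(x^+)$, the seed therefore costs $\lesssim\rho/(\sigma\varepsilon^2)$. For $d\ge1$, Lemma 3.2 gives $\sum_i\rho_i\le\delta^{1-d}\sum_i\rho_i^d\lesssim\delta^{1-d}$. For $d=0$ there is one seed.

For the lower bound, we delete $t$ and $g$ from the preceding construction and take $f(y,\xi):=q(y)+\frac18H(y,\xi)e$. Now $H$ has a single block, with $\omega=8\varepsilon$, and with $R=\delta$ if $d\ge1$ and $R=1$ if $d=0$. Conditions (N) and (L) hold as before. The values $f(z^i)\le w^i$ are not random, so (H1) and (H2) are again likely.

An output assigned to $z^k$ satisfies $|y-y_i|<A$ and $w^k\ge w^i-(\delta+R/8)e$ for some $i$. As in (10), each cell serves $\lesssim1$ points of $Z$, so $\gtrsim\delta^{-d}$ cells are used. Such an output also satisfies $\|\nabla(B_i+Q)(\xi)\|\le8\varepsilon$. By (H1), each used cell costs $\gtrsim R/\varepsilon^2$ evaluations. □

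Dividing the bounds of the two theorems gives the following.

**Corollary 4.1** *Assume (N) and (L), fix $\sigma$, and let $0<\varepsilon\le\eta=\delta\le\delta_0$. Up to constants depending on $p$ and $\sigma$, dropping (13) multiplies the complexity by*

$$1/\delta\ \text{ if }d\le1,\qquad\log(1/\delta)\ \text{ if }d=2,\qquad1\ \text{ if }d\ge3.$$

*In particular, arbitrary constraints give the same order of complexity as no constraints exactly when $p\ge4$ in the batch task, and exactly when $p\ge3$ in the online task.*

**Remark 4.1** The outputs can be made feasible if there are only inequality constraints and every component of $g$ is at most $-\eta$ on $Z$. It suffices to apply the algorithm after adding $\eta$ to each constraint. The outputs then lie in $S$, and a constraint has a positive multiplier only if its original value exceeds $-\eta$.

For $p=1$ and $\eta=\varepsilon$, the upper bound in Theorem 4.1 has the order obtained in [7]. The bounds in [9–11] concern particular methods for unconstrained problems, with different requirements on the list, so they are not directly comparable with ours.

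## 5 Conclusions

We have studied the AKKT condition for a whole set of points at once. Large multipliers can be confined to points that dominate large parts of the front. This gives sharp bounds for the multipliers without any constraint qualification, and it gives the optimal evaluation complexity of covers for data with bounded Lipschitz derivatives.

The threshold has a simple explanation. A gain $\rho$ may cost an amount of work proportional to $\rho^2$, while it settles a portion of the task proportional to $\rho^d$. The two effects balance at $d=2$, where exactly one logarithm is lost. For $d\ge3$, degeneracy has no effect on the order of the complexity when the feasibility tolerance equals the dominance tolerance. For $\eta<\delta$, Theorem 4.1 shows that the complexity is larger by the factor $\delta/\eta$.

Our test does not require the products of the multipliers and the constraint values to be small, as condition (CVG) of [3] does. It would be interesting to know for which classes of problems Theorem 3.1 survives this requirement. The complexity in fixed dimension and the dependence of the constants on $p$ are also left open.
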